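# How many reads does it take to find the optimal sequencing depth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical distribution of a single-cell experiment with $m$ reads is most accurate in Wasserstein distance when about $m^{k/(k+2)}$ cells are profiled, where $k$ is the intrinsic dimension of the population. This dimension is unknown before sequencing and may change with the resolution. We determine how large a pilot experiment must be in order to choose the number of cells at the cost of only a constant factor in reads. Let the local dimension lie between $a>2$ and $b$. In general, a pilot planned in advance needs $m^{1+o(1)}$ reads, while a pilot that can return to selected cells needs $m^{b/(b+2)+o(1)}$. If balls of equal radius have comparable mass, the exponents fall to $\frac12+\frac1{a+2}$ and $\frac{ab}{2(ab+a-2)}<\frac12$. For these populations we also determine the loss caused by a pilot of any smaller size.

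## 1. Introduction

In single-cell RNA sequencing, a fixed supply of reads is divided among the sampled cells. Adding cells improves the coverage of the population and makes each expression profile noisier. Kim, Kubal and Schiebinger [1] quantified this trade-off in Wasserstein distance and obtained the allocation $n\sim m^{k/(k+2)}$ for a population of intrinsic dimension $k$.

To use the rule one has to know $k$. In the simulations of [1], it is estimated from noiseless samples of the ground truth. An experimenter would have to estimate it from a pilot, which also consumes reads. Moreover, what matters is the geometry of the population down to the resolution of the main experiment, and dimension can vary with the scale [2]. A small pilot sees a coarser and noisier picture than the experiment it is meant to plan.

Does finding the optimal design therefore cost as much as carrying it out? We show that the answer depends on whether the population looks alike everywhere, and on whether the pilot may return to cells it has already read.

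### 1.1. Setup and contributions

We use the model of [1] with uniform cell weights. A population is a probability measure $\mu$ on the simplex $\Delta_{d-1}$, equipped with the Euclidean norm $|\cdot|$. A read from a cell with profile $x$ is a gene drawn from $x$.

The main experiment samples $X_1,\dots,X_n$ independently from $\mu$ and gives each of $m$ reads to a uniformly chosen cell. Let $\widehat X_i$ be the normalized count vector of cell $i$, or a fixed vertex if the cell receives no read. Put
$$\mu_n=\frac1n\sum_i\delta_{X_i},\qquad \widehat\mu_n(m)=\frac1n\sum_i\delta_{\widehat X_i},\qquad R_\mu(n,m)=\mathbb E\,W_1(\widehat\mu_n(m),\mu).$$
We judge a choice of $n$ by its *waste*
$$\omega_\mu(n,m)=\frac{m}{\min\{m'\ge1:\ R_\mu(n',m')\le R_\mu(n,m)\text{ for some }n'\}}\ \ge 1 .$$
A waste of ten means that someone who knew the best allocation could have reached the same accuracy with a tenth of the reads.

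A *pilot* samples its own cells independently from $\mu$, takes at most $B$ reads, and recommends a number of cells $\widehat n$. It may be randomized.

- A **one-shot** pilot fixes the depth of each cell before seeing any read. Depths may differ between cells. This covers an ordinary experiment followed by any downsampling analysis.
- A **sequential** pilot chooses the cell for each read using the earlier reads. This idealizes the resequencing of selected barcodes [3].

We ask two questions.

(I) How large must $B$ be to keep the waste bounded?

(II) How much waste is unavoidable when $B$ is smaller?

For local dimensions in $[a,b]$, the answer to (I) is $B=m^{\gamma+o(1)}$, with $\gamma$ as follows.

| Populations | One-shot pilot | Sequential pilot |
|---|---|---|
| General | $1$ | $\dfrac b{b+2}$ |
| Homogeneous | $\dfrac12+\dfrac1{a+2}$ | $\dfrac{ab}{2(ab+a-2)}$ |

Each entry is proved by an explicit pilot and a lower bound against all pilots of that kind. Theorems 2.3 and 2.4 answer (II) for homogeneous populations, up to constants and up to logarithms respectively.

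### 1.2. Comparison to related work

For the sequencing noise, [1] proves an upper bound of order $\sqrt{n/m}$ and a lower bound of order $n/m$. Theorem 2.2 closes this gap for every population in our classes, which is needed before one can speak of the best design for a given population. Zhang, Ntranos and Tse [4] optimize depth for gene-level quantities. Pilots are used to plan variant discovery in [5] and multiple testing in [6]. Kong and Valiant [7] showed that the attainable accuracy of a linear model can be estimated from far fewer samples than are needed to fit it. We know of no earlier bounds on the pilot size for the present problem.

Block, Jia, Polyanskiy and Rakhlin [8] estimate dimension from Wasserstein distances between noiseless samples. Counting close pairs goes back to Grassberger and Procaccia [9], and the resulting square-root sample size appears in [10, 11]. Our one-shot pilot for homogeneous populations is this classical method run on noisy profiles. We prove that no one-shot method does better, and that a sequential method does polynomially better.

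Refining only promising candidates is familiar from bandit nearest-neighbor search [12]. For scalar populations, sequential sampling helps with some functionals [13], but it does not improve the minimax rate for estimating the whole distribution [14]. The new ingredients in our sequential result are the restriction of the search for close pairs to a small region, and a lower bound showing that this is optimal. The lower bounds for general populations use moment matching as in support-size estimation [15], applied here at every node of a multiplicative cascade.

### 1.3. Organization

Section 2 defines the classes and states the theorems. Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2. Main results

### 2.1. Preliminaries

Fix $2<a<b$ and $A\ge1$. Write $\mu(x,r)$ for the mass of the closed ball of radius $r$ about $x$.

**Definition 2.1.** The class $\mathcal G$ consists of the populations such that, for every $x\in\operatorname{supp}\mu$:

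- **(G1)** $A^{-1}(s/r)^a\le \mu(x,s)/\mu(x,r)\le A(s/r)^b$ for $0<r\le s\le2$;
- **(G2)** at least $\lfloor b\rfloor+2$ coordinates of $x$ are at least $1/A$.

The class $\mathcal H\subset\mathcal G$ of *homogeneous* populations also satisfies $\mu(x,r)\le A\mu(y,r)$ for all $r$ and all $x,y\in\operatorname{supp}\mu$.

In $\mathcal H$ the dimension may depend on the scale, and in $\mathcal G$ it may also depend on the location. The condition $a>2$ corresponds to $k>2p$ in [1]. Condition (G2) says that a cell expresses more genes than the population has dimensions.

The lower bounds on pilots assume $d\ge2\lceil2b\rceil$ and $A\ge A_0(a,b)$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $a,b,A$. In particular they do not depend on $d$.

For $\mu\in\mathcal G$ and real $n\ge1$, define
$$\rho(x,n)=\inf\{r:\mu(x,r)\ge 1/n\},\qquad \rho(n)=\int\rho(x,n)\,d\mu(x),$$
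$$v(r)=\frac1{\inf\{n\ge1:\rho(n)\le r\}},\qquad M(r)=\frac1{r^2v(r)} .$$
Thus $\rho(n)$ is the typical spacing of $n$ cells. Resolution $r$ calls for $1/v(r)$ cells at depth $r^{-2}$, which is $M(r)$ reads.

By (G1), $\mu(x,\rho(x,n))\asymp1/n$ and $\rho(x,1)\asymp1$. Applying (G1) again, for $n\le n'$,
$$(n'/n)^{1/b}\lesssim\frac{\rho(x,n)}{\rho(x,n')}\lesssim(n'/n)^{1/a},\tag{2.1}$$
and the same holds for $\rho(n)/\rho(n')$. Inverting gives, for $r\le s\le2$,
$$v(\rho(n))\asymp\frac1n,\qquad \rho(1/v(r))\asymp r,\qquad (s/r)^a\lesssim\frac{v(s)}{v(r)}\lesssim(s/r)^b.\tag{2.2}$$
For $\mu\in\mathcal H$ we have $\rho(x,n)\asymp\rho(n)$, and hence $\mu(x,r)\asymp v(r)$, on the support.

### 2.2. Theorems

The first theorem gives the error and the waste of every allocation.

**Theorem 2.2.** *For every $\mu\in\mathcal G$ and all $n,m\ge1$,*
$$R_\mu(n,m)\asymp\rho(n)+\big(\sqrt{n/m}\wedge1\big).\tag{2.3}$$
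*If $n>m$ then $\omega_\mu(n,m)\asymp m$. If $n\le m$ then*
$$\omega_\mu(n,m)\asymp\max\Big\{\frac{m\rho(n)^2}{n},\ n\,v\big(\sqrt{n/m}\big)\Big\}.\tag{2.4}$$

In particular, if $\mu\in\mathcal G$ has $\mu(x,r)\asymp r^k$, the allocation $m^{k/(k+2)}$ and the rate $m^{-1/(k+2)}$ of [1] are sharp.

For a class $\mathcal C$, let $\Omega^{\rm one}_{\mathcal C}(m,B)$ be the infimum of the numbers $w$ for which some one-shot pilot with $B$ reads satisfies
$$\mathbb P_\mu\big(\omega_\mu(\widehat n,m)\le w\big)\ge3/4\quad\text{for all }\mu\in\mathcal C.$$
Define $\Omega^{\rm seq}_{\mathcal C}$ in the same way for sequential pilots. Set
$$\kappa=\kappa(a,b)=\frac{2(b-a)}{ab+4b+4},\qquad \beta_1=2-\frac4{a+4},\qquad \beta_2=2+\frac{2(a-2)}{ab}.$$

**Theorem 2.3.** *For all $m\ge1$ and $B\ge2$,*
$$\Omega^{\rm one}_{\mathcal H}(m,B)\asymp1\vee\Big(\frac m{B^{\beta_1}}\Big)^{\kappa}.$$

**Theorem 2.4.** *For all $m\ge1$ and $B\ge2$,*
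$$1\vee\Big(\frac m{B^{\beta_2}\log^4B}\Big)^{\kappa}\ \lesssim\ \Omega^{\rm seq}_{\mathcal H}(m,B)\ \lesssim\ 1\vee\Big(\frac m{(B/\log B)^{\beta_2}}\Big)^{\kappa}.$$

A pilot thus has a *horizon* of about $B^{\beta_1}$ or $B^{\beta_2}$ reads. It can plan any experiment up to that size, and beyond it the waste grows with exponent $\kappa$. Since $2<\beta_2<9/4$, the sequential exponent $1/\beta_2$ always lies between $4/9$ and $1/2$.

Here is the idea behind the exponents, for constant dimension $k$ and target resolution $\varepsilon=m^{-1/(k+2)}$. The pilot needs to find a few pairs of cells at distance $\varepsilon$. By the birthday paradox, $\varepsilon^{-k/2}$ cells at depth $\varepsilon^{-2}$ suffice. Most of these cells are already seen to be isolated at resolution $\sqrt\varepsilon$, and abandoning them lowers the cost to about $\sqrt m$. It is better still to take many more cells, discard most of them after a few reads, and search only a small region. The retained cells are denser, so each deeply sequenced cell is more likely to have a close partner.

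Without homogeneity, the frequency of close pairs no longer determines the typical spacing.

**Theorem 2.5.** *For $m\ge2$,*
$$\Omega^{\rm one}_{\mathcal G}(m,Cm\log^3m)\le C,\qquad \Omega^{\rm seq}_{\mathcal G}(m,Cm^{b/(b+2)}\log^4m)\le C.$$
*For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $m$,*
$$\Omega^{\rm one}_{\mathcal G}(m,m^{1-\delta})\ge m^{c_\delta},\qquad \Omega^{\rm seq}_{\mathcal G}(m,m^{(1-\delta)b/(b+2)})\ge m^{c_\delta}.$$

**Remark 2.6.** Take $a=4$ and $b=10$, roughly the range of the dimensions in the simulations of [1]. Without a pilot, the minimax waste over $\mathcal H$ is of order $m^{1/7}$. The exponents in the table are $1$ and $5/6$ for general populations, and $2/3$ and $10/21$ for homogeneous ones.

**Remark 2.7.** The proofs use the loss only through (2.3). The theorems therefore hold when $W_1$ is built on any $\ell_q$ norm, with constants that also depend on $d$.

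## 3. Proofs

If $Y$ is the normalized count vector of $t\ge1$ reads from $x$, then $\mathbb E|Y-x|^2\le1/t$. McDiarmid's inequality gives
$$\mathbb P\big(|Y-x|>(1+u)/\sqrt t\big)\le e^{-u^2}\qquad(u\ge0).\tag{3.1}$$

### 3.1. Proof of Theorem 2.2

**Sampling error.** We first show that $\mathbb EW_1(\mu_n,\mu)\asymp\rho(n)$. We have $W_1(\mu_n,\mu)\ge\int\min_i|x-X_i|\,d\mu(x)$. The open ball of radius $\rho(x,2n)$ about $x$ contains no $X_i$ with probability at least $1/2$. This gives the lower bound.

The upper bound is the usual chaining argument (see [2]). Let $S_j$ be a maximal $2^{-j}$-separated subset of $S=\operatorname{supp}\mu$, for $-1\le j\le J$. Send $x$ to a nearest point $\pi_Jx$ of $S_J$, send that point to a nearest point $\pi_{J-1}x$ of $S_{J-1}$, and so on. Then $|\pi_jx-x|\le2^{1-j}$. Telescoping a 1-Lipschitz function along these maps gives
$$\mathbb EW_1(\mu_n,\mu)\lesssim2^{-J}+\sum_{j=0}^J2^{-j}\sum_{z\in S_j}\phi\big(\mu(z,2^{1-j})\big),\qquad \phi(u)=u\wedge\sqrt{u/n}.$$
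The balls of radius $2^{-j}/3$ about the points $z\in S_j$ are disjoint. For $x\in S$ in such a ball, (G1) gives $\mu(x,2^{-j})\asymp\mu(z,2^{1-j})\asymp\mu(z,2^{-j}/3)$. The inner sum is therefore at most a constant times
$$\int1\wedge\big(n\mu(x,2^{-j})\big)^{-1/2}d\mu(x)\lesssim\int1\wedge\big(2^j\rho(x,n)\big)^{a/2}d\mu(x).$$
Since $a>2$, summing over $j$ and letting $J\to\infty$ gives $O(\rho(n))$.

**Noise leaves the support.** We claim that the estimate $Y$ from $t\ge0$ reads of any $x\in S$ satisfies
$$\mathbb E\operatorname{dist}(Y,S)\gtrsim(t+1)^{-1/2}.\tag{3.2}$$
By (G2), $Y$ is a vertex with probability at least $A^{-t}$, and every vertex is at distance at least $1/A$ from $S$. This settles bounded $t$.

For large $t$, put $\ell=\lfloor b\rfloor+1$ and choose $\ell$ of the genes in (G2). Their counts, together with the total of all other counts, are multinomial with $\ell+1$ probabilities, each at least $1/A$. Writing this law as independent Poisson variables conditioned on their sum shows that each outcome has probability $O(t^{-\ell/2})$. So, if $t^{-1/2}\le\delta\le1$, any fixed ball of radius $2\delta/\sqrt t$ contains $Y$ with probability $O(\delta^\ell)$.

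By (G1) and a packing argument, the part of $S$ within $3/\sqrt t$ of $x$ is covered by $O(\delta^{-b})$ balls of radius $\delta/\sqrt t$. Also $\mathbb P(|Y-x|>2/\sqrt t)\le1/4$. Hence
$$\mathbb P\big(\operatorname{dist}(Y,S)\le\delta/\sqrt t\big)\le\tfrac14+C\delta^{\ell-b}\le\tfrac12$$
for a small constant $\delta$. This proves (3.2).

**The risk.** Let $h=\sqrt{n/m}\wedge1$. The depth $m_i$ of cell $i$ is binomial with mean $m/n$, and $\mathbb E(m_i+1)^{-1}\le n/m$. Thus $\mathbb EW_1(\widehat\mu_n(m),\mu_n)\lesssim h$, and
$$c\rho(n)-Ch\le R_\mu(n,m)\le C\rho(n)+Ch.$$
By (3.2) and Jensen's inequality, $R_\mu(n,m)\ge\mathbb E\operatorname{dist}(\widehat X_1,S)\gtrsim h$. Together these give (2.3).

**The waste.** Let $e=\rho(n)\vee h$. We show that the least budget achieving risk $R_\mu(n,m)$ is $\asymp M(e)$. If $e$ is below a small constant, (2.3) forces any such design to have $n'\gtrsim1/v(e)$ and $m'\gtrsim n'/e^2$. Otherwise $m'\ge1\gtrsim M(e)$. Conversely, $n'=\lceil1/v(ce)\rceil$ and $m'=\lceil n'/(ce)^2\rceil$ achieve that risk when $c$ is small. So $\omega_\mu(n,m)\asymp m/M(e)$, which is the assertion by (2.2). ∎

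### 3.2. Proof of Theorem 2.3

The first lemma converts a horizon $H$ into bounds on the waste.

**Lemma 3.1.** *Let $1\le H\le m$ and $L=m/H$.*

*(i) From any $r_0\le1$ with $M(r_0)\asymp H$, one can compute an $n$ with $\omega_\mu(n,m)\lesssim L^\kappa$.*

*(ii) Let $H=K/\varepsilon^2$ with $K\ge1\ge\varepsilon$, and let $a\le k'<k\le b$. Consider two priors on a class. Suppose that for $n\ge K$ we have $\rho(n)\asymp\varepsilon(K/n)^{1/k}$ under the first and $\rho(n)\asymp\varepsilon(K/n)^{1/k'}$ under the second. If, for every pilot of the given kind, the two laws of its data are at total variation distance less than $1/2$, then $\Omega(m,B)\gtrsim L^{\kappa(k',k)}$.*

*Proof.* The number $\alpha=\alpha(a,b)=b(a+2)/(ab+4b+4)$ satisfies
$$1-\alpha(1+2/b)=\alpha-(1-\alpha)a/2=\kappa(a,b).$$
For (i), take $n=\lceil Hr_0^2L^\alpha\rceil$. Since $Hr_0^2\asymp1/v(r_0)$, (2.1) and (2.2) bound the two terms of (2.4) by $CL^{1-\alpha(1+2/b)}$ and $CL^{\alpha-(1-\alpha)a/2}$.

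For (ii), put $n_1=KL^{\alpha(k',k)}$. The first term of (2.4) decreases in $n$ and the second increases. Evaluating at $n_1$, the waste is $\gtrsim L^{\kappa(k',k)}$ under the first prior if $\widehat n\le n_1$, and under the second if $\widehat n>n_1$. A pilot with smaller waste would distinguish the priors with both error probabilities at most $1/4$. ∎

**Lemma 3.2.** *Let $Z_1,\dots,Z_N$ be i.i.d., $N\ge2$, and let $\sim$ be a symmetric relation. Put $q=\mathbb P(Z_1\sim Z_2)$ and $\tau=\sup_z\mathbb P(z\sim Z_2)$. A related pair exists with probability at most $N^2q$, and fails to exist with probability at most $C(1+N\tau)/(N^2q)$.*

*Proof.* The number of related pairs has mean $\binom N2q$ and variance at most $N^2q+N^3q\tau$. Apply Markov's and Chebyshev's inequalities. ∎

**Upper bound.** By Lemma 3.1(i), it suffices to find $r_0$ with $M(r_0)\asymp H$ using $O(H^{1/\beta_1})$ reads, and then take $H\asymp m\wedge B^{\beta_1}$. For bounded $H$, take $r_0=1$.

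For each dyadic $r\in[H^{-1/(a+2)},1]$, sequence $N_r=\lceil r\sqrt H\rceil+1$ new cells at depth $r^{-2}$. The cost is $O(H^{1/2+1/(a+2)})=O(H^{1/\beta_1})$. Say that $r$ *succeeds* if two of its noisy profiles are within $5r$. Return the smallest successful $r$.

Apply Lemma 3.2 to the noisy profiles. We have $q\gtrsim v(r)$, since each profile moves by at most $2r$ with probability at least $3/4$. By (3.1) and (G1),
$$q\le\tau\lesssim v(r)\sum_{l\ge0}(l+6)^be^{-(l-1)_+^2}\lesssim v(r).$$
So $N_r^2q\asymp\lambda(r):=H/M(r)$, where $4\lambda(r)\le\lambda(2r)\le C\lambda(r)$.

Fix a small $\eta$. The probability that some $r$ with $\lambda(r)<\eta$ succeeds is $O(\eta)$. The smallest dyadic $r$ with $\lambda(r)\ge1/\eta$ lies in the tested range, because $\lambda(r)\lesssim Hr^{a+2}$ and $\lambda(1)\asymp H$. It fails with probability $O(\eta+1/N_r)$. Hence the output satisfies $\lambda(r_0)\asymp1$ with probability at least $3/4$.

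**Populations for the lower bounds.** Let $D=\lceil2b\rceil$. To a sequence $\xi_1,\xi_2,\ldots\in\{0,1\}^D$ associate the profile
$$x=\frac1{2D}(\mathbf 1+y,\ \mathbf 1-y,\ 0,\dots,0),\qquad y=\sum_j4^{-j}\xi_j.$$
Its nonzero coordinates are at least $1/(3D)$. So (G2) holds, and single reads from two such profiles have Kullback–Leibler and $\chi^2$ divergences $O(|x-x'|^2)$.

Call $\xi_j$ *level* $j$. A level-$j$ *cylinder* is a set of profiles sharing their first $j$ levels. Profiles that first differ at level $j$ are at distance $\asymp4^{-j}$. Hence (G1) holds, with $A\ge A_0(a,b)$, whenever descending $l$ levels within the support divides the cylinder mass by a factor between $c4^{al}$ and $C4^{bl}$, with $c,C$ absolute. Homogeneity holds if, in addition, all cylinders of a given level that meet the support have equal mass.

A run of levels has *dimension* $k$ if its $l$-th level has $\lfloor2kl\rfloor-\lfloor2k(l-1)\rfloor$ designated *active* bits, all other bits being zero.

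Fix $J_1\le J_2$, and put $r=4^{-J_1}$ and $\varepsilon=4^{-J_2}$. Let $\mu_0$ have dimension $a$ through level $J_1$ and dimension $b$ afterwards, with independent fair active bits. Call its level-$J_2$ cylinders *types*. Their number is
$$K\asymp r^{-a}(r/\varepsilon)^b.$$

Number the active bits after level $J_2$ in order, and call bit $i$ *frozen* if $\lfloor ia/b\rfloor=\lfloor(i-1)a/b\rfloor$. Define $\mu_\theta$ by giving all cells of type $Q$ the same sequence $\theta_Q$ of frozen bits, leaving the other active bits fair. The $\theta_Q$ are drawn independently from the fair-bit law $\pi$.

All these populations belong to $\mathcal H$. For $n\ge K$, $\mu_0$ has $\rho(n)\asymp\varepsilon(K/n)^{1/b}$ and each $\mu_\theta$ has $\rho(n)\asymp\varepsilon(K/n)^{1/a}$. To apply Lemma 3.1(ii), it remains to bound the total variation distance. In all such bounds we condition on the pilot's random seed.

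**Lower bound.** Take $J_1=J_2$. Let the depths be $t_i$, with $\sum t_i\le B$. Reveal the types $Q_i$, whose law is the same under both hypotheses, and condition on them.

Let $P_{i,\theta}$ be the law of the reads of cell $i$ when its frozen bits equal $\theta$, and let $P_i=\int P_{i,\theta}\,d\pi$. Under $\mu_0$ the data have law $\bigotimes_iP_i$. By convexity,
$$\mathrm{KL}(P_{i,\theta}\|P_i)\le Ct_i\varepsilon^2,\qquad \chi^2(P_{i,\theta}\|P_i)\le e^{Ct_i\varepsilon^2}-1.$$
Under the mixture, let $\pi_i$ be the posterior of $\theta_{Q_i}$ given the reads of cells $1,\dots,i-1$. Then
$$\mathrm{KL}\Big(\int P_{i,\theta}\,d\pi_i\,\Big\|\,P_i\Big)\le Ct_i\varepsilon^2\,\mathrm{KL}(\pi_i\|\pi).\tag{3.3}$$
For $t_i\varepsilon^2\ge1$ this is the data-processing inequality. Otherwise, bound the left side by the $\chi^2$ divergence. By Minkowski's inequality that is at most $4\,\mathrm{TV}(\pi_i,\pi)^2\sup_\theta\chi^2(P_{i,\theta}\|P_i)$, and Pinsker's inequality gives (3.3).

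The mutual information $\mathbb E\,\mathrm{KL}(\pi_i\|\pi)$ is at most $C\varepsilon^2\sum_{j<i,\,Q_j=Q_i}t_j$. Use the chain rule and average over the types. The divergence of the mixture from the null is at most
$$C\varepsilon^4\sum_{j<i}t_it_j/K\lesssim B^2\varepsilon^{a+4}.$$
This is small when $\varepsilon$ is a small multiple of $B^{-2/(a+4)}$. Then $H=K/\varepsilon^2\asymp B^{\beta_1}$. Lemma 3.1(ii) and the bound $\Omega\ge1$ finish the proof. ∎

### 3.3. Proof of Theorem 2.4

**Linking cells.** Given a large $H$, put $\Lambda=\lceil C_1\log H\rceil$ with $C_1$ large. For at most $H^2$ cells and each dyadic $s\in[1/H,1]$, let $Y_i^s$ be the normalized counts of a separate batch of $\Lambda/s^2$ reads from cell $i$. A batch is paid for only when it is first examined. By (3.1), the event
$$G=\{|Y_i^s-X_i|\le s/4\text{ for all }i,s\}$$
has probability $1-o(1)$.

Cells $i,j$ are *linked at* $r$ if $|Y_i^s-Y_j^s|\le3s/2$ for all dyadic $s\in[r,1]$. On $G$,
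$$|X_i-X_j|\le r\ \Longrightarrow\ i,j\text{ are linked at }r\ \Longrightarrow\ |X_i-X_j|\le2r.\tag{3.4}$$
To find the links in a list of pairs, proceed from coarse to fine and drop a pair as soon as it fails. On $G$, the batch $Y_i^s$ is examined only if cell $i$ has a listed partner within $4s$.

**The pilot.** Let $H=N^{\beta_2}$ with $N$ a large integer. By Lemma 3.1(i), it suffices to find $r_0$ with $M(r_0)\asymp H$ using $O(N\log N)$ reads.

1. Sample an anchor cell $X_0$ and cells $X_1,\dots,X_N$.
2. For every dyadic $g\in[1/H,1]$, find the *gate* $I_g$, the set of cells linked to the anchor at $g$.
3. Go through the gates with $|I_g|\ge\Lambda$ in increasing order of $g$. Let $\widehat e_g$ be $\sqrt{N|I_g|/H}$ rounded down to a dyadic number. If two cells of $I_g$ are linked at $\widehat e_g$, stop and return $r_0=\widehat e_g$.

**Accuracy.** By Bernstein's inequality, with probability $1-o(1)$ the number of cells within $g$ of the anchor lies between $\frac12N\mu(X_0,g)-\Lambda/4$ and $2N\mu(X_0,g)+\Lambda/4$, for all dyadic $g\in[1/H,2]$. Work on this event and $G$. By (3.4), every gate examined in step 3 has $|I_g|\asymp Nv(g)$. Therefore
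$$\widehat e_g\asymp e_g:=N\sqrt{v(g)/H}.$$
Put
$$\lambda_g=N^2v(g)v(e_g)=H/M(e_g).$$
This is nondecreasing in $g$. By (2.2), $\lambda_{2g}\lesssim\lambda_g$, and $\lambda_g\lesssim(g/g')^a\lambda_{g'}$ for $g\le g'\le1$. Also $\lambda_1\gtrsim N^2(N/\sqrt H)^b=N^{1+2/a}$.

Stopping at $g$ requires two cells within $2g$ of the anchor and within $Ce_g$ of each other, which has probability $O(\lambda_g)$. So the pilot stops at some $g$ with $\lambda_g<\eta$ with probability $O(\eta)$.

Let $g_*$ be the smallest dyadic number with $\lambda_{g_*}\ge1/\eta$, and write $e=e_{g_*}$ and $\rho=\rho(N)$. In (3.5) and (3.6), constants may depend on $\eta$. We have $M(e)\asymp H$ and $M(\rho)\asymp N/\rho^2\lesssim N^{1+2/a}$. Since $\beta_2-1-2/a=(1-2/a)(b+2)/b$, (2.2) gives
$$\frac\rho e\gtrsim\Big(\frac{M(e)}{M(\rho)}\Big)^{1/(b+2)}\gtrsim N^{(1-2/a)/b}=\frac{\sqrt H}N.\tag{3.5}$$
It follows that
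$$v(g_*)=\frac{He^2}{N^2}\lesssim\rho^2,\qquad Nv(e)\lesssim\Big(\frac e\rho\Big)^a\lesssim N^{-c},\qquad Nv(g_*)\gtrsim N^c.\tag{3.6}$$
For large $N$, the gate $g_*$ is thus in range, has at least $\Lambda$ cells, and satisfies $e\le g_*/2$.

Given $X_0$, apply Lemma 3.2 to the relation "both cells are within $g_*$ of the anchor and within $ce$ of each other". Here $q\gtrsim v(g_*)v(e)$ and $\tau\lesssim v(e)$, with constants independent of $\eta$. Such a pair exists with probability $1-O(\eta)$, and for small $c$ it forces the pilot to stop by $g_*$. Fixing $\eta$ small, we obtain $M(r_0)\asymp H$ with probability at least $0.9$.

**Cost.** On $G$, the cost of step 2 is bounded by a variable with mean
$$O\Big(\Lambda N\sum_ss^{-2}v(s)\Big)=O(\Lambda N),$$
because $v(s)\lesssim s^a$ and $a>2$. If the pilot stops by $g_*$, step 3 uses only cells within $2g_*$ of the anchor. Its cost is then bounded by a variable with mean
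$$O\Big(\Lambda Nv(g_*)\sum_ss^{-2}\big(1\wedge Nv(s)\big)\Big)=O\big(\Lambda Nv(g_*)/\rho^2\big)=O(\Lambda N),$$
by (2.2) and (3.6). By Markov's inequality, aborting after $C\Lambda N$ reads adds at most $0.1$ to the failure probability. This proves the upper bound.

**Lower bound.** By monotonicity in $B$, we may assume that $B$ is large. Use $\mu_0$ and $\mu_\theta$ from Section 3.2. Now put $\Lambda=16\log B$, choose $J_1$ so that $r^a\asymp\Lambda/B$, and let
$$T=\lfloor1/(\Lambda r^2)\rfloor\in[1,B].$$
Choose the least $J_2$ with $K\ge C_2B^2/T$, where $C_2$ is a large constant. Then $J_2>J_1$, $K\asymp B^2\Lambda r^2$, and $(r/\varepsilon)^b\asymp Kr^a\asymp B^{1-2/a}\Lambda^{2+2/a}$. Hence
$$H=K/\varepsilon^2\asymp B^2\Lambda(r/\varepsilon)^2\lesssim B^{\beta_2}\log^4B.$$

A pilot uses at most $B$ cells. Draw $X_1,\dots,X_B$ from $\mu_0$, each with an infinite stream of reads. Call cell $i$ a *repeat* if its type occurs among cells $1,\dots,i-1$. Let $T_i$ be the number of its reads that the pilot uses. The main step is that the pilot cannot steer its reads toward repeats.

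**Lemma 3.3.** *Under $\mu_0$, for $i\le B$ and $0\le t\le T$,*
$$\mathbb P(i\text{ is a repeat},\ T_i>t)\le\frac{CB}K\,\mathbb P(T_i>t)+2B^{-4},$$
*with $C$ independent of $C_2$.*

*Proof.* Let $\mathcal F$ be generated by the profiles and complete streams of all other cells, together with the first $t$ reads of cell $i$. Whether the pilot ever requests read $t+1$ of cell $i$ is determined by these data, so $\{T_i>t\}\in\mathcal F$.

Let $\nu$ be the count vector of those $t$ reads, and let $V=\{x:|\nu-tx|\le\sqrt{\Lambda T}\}$. By (3.1), $\mathbb P(X_i\notin V)\le B^{-4}$.

Given $\mathcal F$, the law of $X_i$ has density proportional to $\exp(\sum_{l\le2D}\nu_l\log x_l)$ with respect to $\mu_0$. In directions whose coordinates sum to zero, the gradient of the exponent can be taken to be $((\nu_l-tx_l)/x_l)_l$. If $x\in V$ and $x'$ is in the same level-$J_1$ cylinder, the exponents at $x$ and $x'$ therefore differ by at most
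$$Cr\big(\sqrt{\Lambda T}+Tr\big)\le C.$$
That cylinder has mass $\asymp r^a$, so the posterior density on $V$ is at most $Cr^{-a}\le CB/\Lambda$. Consequently, for every type $Q$,
$$p(Q):=\mathbb P(X_i\in Q\cap V\mid\mathcal F)\le\frac{CB}{\Lambda K},\qquad\text{and}\qquad \sum_Qp(Q)\le1.$$
The function $p$ depends only on the first $t$ reads of cell $i$, so it is independent of $Q_1,\dots,Q_{i-1}$. Given $p$, the sum $Z=\sum_{j<i}p(Q_j)$ has independent terms in $[0,CB/(\Lambda K)]$ and mean at most $B/K$. Chernoff's bound gives $\mathbb P(Z>C'B/K)\le e^{-\Lambda}\le B^{-4}$.

Finally, $\mathbb P(i\text{ is a repeat},\,X_i\in V\mid\mathcal F)\le Z\wedge1$. Integrating over $\{T_i>t\}$ proves the lemma. ∎

Let $F$ be the event that some repeat receives more than $T$ reads. Since $\sum_iT_i\le B$, summing the lemma gives
$$\mathbb P(F)\le\frac{CB^2}{KT}+o(1),\qquad \mathbb E\sum_{i\text{ repeat}}(T_i\wedge T)\le\frac{CB^2}K+o(1).\tag{3.7}$$

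Obtain $X_i'$ from $X_i$ by copying the frozen bits of the first cell of the same type. Then $(X_i')$ is a sample from $\mu_\theta$ with $\theta$ random. Moreover $X_i'=X_i$ unless $i$ is a repeat, and always $|X_i'-X_i|\lesssim\varepsilon$.

Given the profiles, let $P$ and $P'$ be the laws of the pilot's transcript under $(X_i)$ and $(X_i')$. Let $\widetilde P$ be its law when the first $T$ reads of each cell come from $X_i'$ and the later ones from $X_i$. The chain rule gives
$$\mathrm{KL}(P\|\widetilde P)\le C\varepsilon^2\,\mathbb E_P\sum_{i\text{ repeat}}(T_i\wedge T).$$
The laws $\widetilde P$ and $P'$ agree outside $F$, so
$$\mathrm{TV}(P,P')\le\mathrm{TV}(P,\widetilde P)+\widetilde P(F)\le2\,\mathrm{TV}(P,\widetilde P)+P(F).$$
Average over the profiles, and use Pinsker's inequality, (3.7) and $\varepsilon^2\le1/T$. The distance between the hypotheses is $O(C_2^{-1/2})+o(1)<1/2$. Lemma 3.1(ii) finishes the proof. ∎

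### 3.4. Proof of Theorem 2.5

**Upper bounds.** Since $\omega_\mu\le m$, we may assume that $m$ is large. Use the links of Section 3.3 with $H=m$. For each dyadic $n\in[\frac12m^{a/(a+2)},m^{b/(b+2)}]$, put $h=\sqrt{n/m}$. Sample $J=\lceil\Lambda n^{-1/b}/h\rceil$ *landmark* cells $Z_j$ and $\Lambda n$ further cells.

Let $D_j$ be the smallest dyadic $s\in[h,1]$ at which landmark $j$ is linked to at least $\Lambda$ of the further cells, and let $D_j=2$ if there is none. With probability $1-o(1)$, the event $G$ and the following hold for all $n$.

- By Chernoff's bound, the $\Lambda$-th nearest further cell to $Z_j$ is at a distance in $[\rho(Z_j,2n),\rho(Z_j,n/2)]$. By (3.4), $D_j\asymp\rho(Z_j,n)+h$.
- The variables $\rho(Z_j,n)$ are i.i.d. and at most $Cn^{-1/b}$. By Bernstein's inequality, their average is within $\rho(n)/2+Ch$ of $\rho(n)$.

Thus $\overline D=J^{-1}\sum_jD_j\asymp\rho(n)+h$. Choose $C_3$ so that $\rho(n)\le h$ implies $\overline D\le C_3h$. Return the smallest $n$ with $\overline D\le C_3h$, or the largest tested $n$ if there is none.

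The ratio $\rho(n)/h$ changes by a bounded factor when $n$ doubles. It is $\gtrsim1$ at the lower end of the range and $\lesssim1$ at the upper end. So the output has $\rho(n)\asymp h$, and its waste is bounded by (2.4).

For the costs, note that $h^{-2}=m/n\lesssim n$, and hence $J\lesssim\Lambda n$. A one-shot pilot examines all batches with $s\ge h$, at a cost of $O(\Lambda^2m)$ for each $n$.

A sequential pilot examines batch $s$ of a further cell only if the cell is within $4s$ of a landmark. This has probability $O(Js^a)$. Its cost for each $n$ is bounded on $G$ by a variable with mean
$$O\Big(\Lambda Jh^{-2}+\Lambda^2nJ\sum_ss^{a-2}\Big)=O\big(\Lambda^3n^{1/2-1/b}m^{1/2}\big)=O\big(\Lambda^3m^{b/(b+2)}\big).$$
Sum over the $O(\log m)$ values of $n$ and apply Markov's inequality.

**Two cascades.** We build two priors that give the same law to any fewer than $q$ cells but have different dimensions. Fix a rational $k\in(a,b)$. Choose $l$ with $2kl$ an integer and $q=4^{kl}>8/\delta$. For $\sigma\in\{0,1\}$, put
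$$p_i^\sigma=\frac1q\Big(1+\tau\cos\frac{(2i+\sigma)\pi}q\Big),\qquad i=1,\dots,q,$$
where $\tau\in(0,1)$ satisfies $(1+\tau)/(1-\tau)\le4^{(k-a)\wedge(b-k)}$. Summing over roots of unity shows that $p^0$ and $p^1$ have the same power sums of orders $0,\dots,q-1$.

Let the first $J_0$ levels have dimension $b$ and fair active bits. They define $K\asymp\varepsilon^{-b}$ types, where $\varepsilon=4^{-J_0}$. Give the remaining levels dimension $k$, and group them in blocks of $l$, so that a block has $q$ possible values. Attach an independent uniform permutation to each cylinder at which a block starts. Within that cylinder, draw the block from $p^\sigma$ permuted accordingly. This defines prior $\sigma$.

The conditional law of each level is within a factor $(1+\tau)/(1-\tau)$ of uniform on its active bits. Every realization therefore belongs to $\mathcal G$, with $A_0$ independent of $q$.

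Given their types, cells of different types are independent under either prior. *The joint law of fewer than $q$ cells of one type does not depend on $\sigma$.* Indeed, the probability that they follow prescribed finite paths factors over the cylinders visited. Each factor is a symmetric polynomial in $p^\sigma$ of degree less than $q$, and so is determined by the matching power sums.

Define $\gamma_\sigma$ by $4^{-l}\sum_i(p_i^\sigma)^{1-\gamma_\sigma}=1$. Since $4^{-bl}\le p_i^\sigma\le4^{-al}$, we have $\gamma_\sigma\in[1/b,1/a]$. For $n\ge K$, stop each branch at the first block boundary where its mass is at most $1/n$. The resulting cylinders $W$, of levels $j(W)$, have $\mu(W)\asymp_q1/n$, and $\rho(x,n)\asymp_q4^{-j(W)}$ on $W$. The sum $\sum_W\mu(W)^{1-\gamma_\sigma}4^{-j(W)}$ is unchanged when a cylinder is split by one block, so it equals $K^{\gamma_\sigma}\varepsilon$. Hence
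$$\rho(n)\asymp_q\varepsilon(K/n)^{\gamma_\sigma}.$$

The function $z\mapsto\sum_i(p_i^0)^z-\sum_i(p_i^1)^z$ is a nonzero combination of $q+1$ distinct real exponentials. By Rolle's theorem it has at most $q$ real zeros, and these are $0,\dots,q-1$. It does not vanish at $1-\gamma_0\in(0,1)$, so $\gamma_0\ne\gamma_1$.

By Lemma 3.1(ii), it remains to show that the priors are indistinguishable for some $H=K/\varepsilon^2$ polynomially smaller than $m$.

**Sequential lower bound.** Let $B=\lfloor m^{(1-\delta)b/(b+2)}\rfloor$ and $K\asymp B^{1+\delta}$, so that $H\asymp m^{1-\delta^2}$. Reveal the exact profiles of $B$ cells. Given their types, the two laws agree unless some type has at least $q$ cells. That has probability at most $K(B/K)^q=o(1)$.

**One-shot lower bound.** Let $B=m^{1-\delta}$ and $H\asymp m^{1-\delta/2}$. Put $u=B\varepsilon^2/K\asymp m^{-\delta/2}$. Call a cell *deep* if $t_i>\varepsilon^{-2}$ and *shallow* otherwise. Reveal all types and the profiles of the deep cells. There are at most $uK$ deep cells. So, except with probability $Ku^{q/2}$, each type contains fewer than $q/2$ of them.

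Fix such a type, and a reference profile in it. Relative to reads from the reference profile, the reads of a shallow cell $i$ of this type have likelihood ratio $1+\psi_i(X_i,\cdot)$. Under the reference law, $\psi_i(x,\cdot)$ has mean zero and squared $L^2$ norm at most $\chi_i:=Ct_i\varepsilon^2$.

The deep profiles of the type have the same law under both priors. Given them, the density of the shallow reads is
$$\sum_I\mathbb E_\sigma\Big[\prod_{i\in I}\psi_i(X_i,\cdot)\ \Big|\ \text{deep profiles}\Big],$$
where $I$ runs over the subsets of the shallow cells of the type. The terms with $|I|\le q/2$ involve fewer than $q$ cells in all, so they do not depend on $\sigma$. Terms with different $I$ are orthogonal, and each has squared norm at most $\prod_{i\in I}\chi_i$. The type therefore contributes at most
$$\Big(\sum_{|I|>q/2}\prod_{i\in I}\chi_i\Big)^{1/2}$$
to the total variation distance. Averaged over the assignment of types, the sum in parentheses is at most $\sum_{j>q/2}(\sum_i\chi_i/K)^j\le\sum_{j>q/2}(Cu)^j$. Adding over the types, the total distance is at most
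$$Ku^{q/2}+2K(Cu)^{q/4}=o(1),$$
because $K\lesssim m$ and $q\delta>8$. ∎

## 4. Conclusion and future works

A one-shot pilot that must work for general populations is essentially as large as the experiment it plans. Homogeneity and the ability to resequence cells each reduce its size by a power of $m$. With both, fewer than $\sqrt m$ reads suffice for large $m$.

Several questions remain. Theorem 2.4 leaves a logarithmic gap. For general populations we have found the exponent needed for bounded waste, but not the exact waste of a smaller pilot. The constants are not optimized, and the pilots have not been tested on data. It would also be useful to determine how the pilot size depends on the number of expressed genes under the $\ell_1$ metric, and what can be achieved with only two or three rounds of resequencing.
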